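\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,stmaryrd,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\La}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\f}[1]{\mathtt{#1}}
\newcommand{\wh}{\mathord{?}}
\newcommand{\EXP}{\mathrm{EXP}}
\newcommand{\Op}{\mathrm{Op}}
\newcommand{\Cl}{\mathrm{Cl}}

\title{Indicative Conditionals and Maximal Information States:\\ Axiomatization, Complexity, and Succinctness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Holliday and Icard axiomatized Yalcin's logic of epistemic modals and indicative conditionals. They also proved decidability for Kolodny and MacFarlane's conditional, which quantifies over the maximal substates accepting its antecedent. We strengthen both results in the same single-agent setting. First, ten axiom schemata over \textsf{K45}, some with nonmodal side conditions, axiomatize the two conditionals together. Second, for the language with epistemic modals and the Kolodny-MacFarlane conditional, satisfiability at conditional depth $d\geq 1$ is complete for the level $\Sigma^{\EXP}_{2d-1}$ of the exponential hierarchy. At unbounded depth it is complete for alternating exponential time with polynomially many alternations. Third, we prove Holliday and Icard's conjecture that this language is exponentially more succinct than the basic modal language. At any fixed depth $d\geq 2$, modal equivalents with only exponentially many distinct subformulas always exist if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$.
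\end{abstract}

A semantics for conditionals makes infinitely many predictions about inference. A decision procedure lets us test these predictions one at a time. It does not tell us which principles generate them, or how much of the work of testing them is unavoidable.

For epistemic modals and indicatives, Holliday and Icard \cite{HI} established two theorems. They axiomatized Yalcin's \cite{Yalcin} conditional, which deletes the worlds where its antecedent fails. For Kolodny and MacFarlane's \cite{KM} conditional, which inspects all maximal substates where its antecedent is accepted, they proved decidability by a translation into \textsf{K45}. They gave no axioms or complexity bounds for the second conditional, and they left its exponential succinctness as a conjecture. This paper addresses all three questions.

In \S\ref{Axioms}, we extend their completeness theorem to the language in which both conditionals may be nested freely. In \S\ref{Complexity}, we replace their decidability theorem by an exact classification: each level of nesting after the first costs two levels of the exponential hierarchy. In \S\ref{Succinctness}, we prove the conjecture. We also show that the gap is doubly exponential at depth two, assuming an exponential circuit lower bound for propositional satisfiability.

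The closest other work is in team semantics, where Kolodny and MacFarlane's clause is known as \textit{maximal implication} \cite{KN,BY}. Propositional team logic with Boolean negation is complete for alternating exponential time with polynomially many alternations \cite{HKVV}, and Hannula \cite{Hannula} uses maximal subteams satisfying dependence atoms to quantify over Boolean functions. We borrow the latter idea, although our language has neither the splitting disjunction nor the propositional quantifiers of those systems. Nesting in antecedents and nesting in consequents were compared, for counterfactuals over a knowledge base, by Eiter and Gottlob \cite{EG}. Further debts are noted where they arise.

\section{Applying Conditional Logic to Information States}\label{Axioms}

The language $\La(\Rightarrow,\leadsto)$ is given by
\[\varphi::=p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid\Box\varphi\mid(\varphi\Rightarrow\varphi)\mid(\varphi\leadsto\varphi),\]
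with the usual abbreviations, including $\Diamond:=\neg\Box\neg$. Here $\Rightarrow$ is Kolodny and MacFarlane's conditional and $\leadsto$ is Yalcin's. The fragments with just one conditional are $\La(\Rightarrow)$ and $\La(\leadsto)$, and the fragment with neither is $\La$. A formula of $\La$ without $\Box$ is \textit{nonmodal}. The letters $\pi$ and $\sigma$ always stand for nonmodal formulas.

A model $\M=\langle W,V\rangle$ consists of a nonempty set of worlds and a valuation. A \textit{state} is any $X\subseteq W$. Truth is relative to a world $w\in W$, not necessarily in $X$, and a state $X$. Let $\sem{\varphi}^X=\{v\in X\mid \M,v,X\vDash\varphi\}$, and say that $X$ \textit{accepts} $\varphi$ if $\sem{\varphi}^X=X$. A \textit{$\varphi$-subset} of $X$ is a subset of $X$ that accepts $\varphi$. Variables and Boolean connectives are interpreted classically at $w$, and:
\begin{itemize}
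\item $\M,w,X\vDash\Box\varphi$ iff $X$ accepts $\varphi$;
\item $\M,w,X\vDash\varphi\leadsto\psi$ iff $\sem{\varphi}^X$ accepts $\psi$;
\item $\M,w,X\vDash\varphi\Rightarrow\psi$ iff every $\subseteq$-maximal $\varphi$-subset of $X$ accepts $\psi$.
\end{itemize}
Boolean combinations of formulas of these three forms are \textit{global}. Their truth does not depend on $w$, so we call them true or false \textit{at $X$}. The empty state accepts everything, and a nonempty state accepts a global formula iff the formula is true at it. The truth of a nonmodal $\pi$ does not depend on $X$, and we write $\sem{\pi}$ for the set of worlds where it holds.

Validity, satisfiability, and equivalence are defined over all triples $\M,w,X$. A formula $\varphi$ is an \textit{informational consequence} of a set $\Gamma$ if every state that accepts all members of $\Gamma$ accepts $\varphi$.

\begin{theorem}\label{Ax}
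Let $\mathsf{KM}$ be the least set of $\La(\Rightarrow,\leadsto)$ formulas that contains all instances of tautologies and of the schemata in Figure~\ref{Fig}, and is closed under modus ponens for $\to$, necessitation for $\Box$, and replacement of provable equivalents. Then $\mathsf{KM}$ is exactly the set of valid formulas. For any set $\Gamma$, a formula $\varphi$ is an informational consequence of $\Gamma$ iff $(\Box\gamma_1\wedge\dots\wedge\Box\gamma_k)\to\Box\varphi\in\mathsf{KM}$ for some $k\geq0$ and $\gamma_1,\dots,\gamma_k\in\Gamma$.
\end{theorem}

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\textbf{K} & $\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)$\\
\textbf{4} & $\Diamond\Diamond\varphi\to\Diamond\varphi$\qquad\quad \textbf{5}\quad $\Diamond\Box\varphi\to\Box\varphi$\\
\textbf{M1} & $\varphi\Rightarrow\varphi$\\
\textbf{M2} & $(\varphi\Rightarrow(\alpha\wedge\beta))\leftrightarrow((\varphi\Rightarrow\alpha)\wedge(\varphi\Rightarrow\beta))$\\
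\textbf{M3} & $(\varphi\Rightarrow\alpha)\leftrightarrow(\varphi\Rightarrow\Box\alpha)$\\
\textbf{M4} & $((\varphi\Rightarrow\chi)\wedge(\varphi\Rightarrow\alpha))\to((\varphi\wedge\chi)\Rightarrow\alpha)$\\
\textbf{M5} & $((\varphi\wedge\chi)\Rightarrow\alpha)\to(\varphi\Rightarrow(\Box\chi\to\alpha))$\\
\textbf{M6} & $\Box\pi\to(\varphi\Rightarrow\pi)$\\
\textbf{M7} & $(\varphi\Rightarrow\alpha)\to((\varphi\wedge\Diamond\pi)\Rightarrow\alpha)$\\
\textbf{M8} & $\Diamond(\pi\wedge\sigma)\to(\pi\Rightarrow\Diamond\sigma)$\\
\textbf{M9} & $\Diamond\pi\to\neg(\pi\Rightarrow\bot)$\\
\textbf{Y} & $\Box(\varphi\leftrightarrow\pi)\to((\varphi\leadsto\alpha)\leftrightarrow(\pi\Rightarrow\alpha))$
\end{tabular}
\caption{Axioms of $\mathsf{KM}$. The formulas $\pi$ and $\sigma$ are nonmodal.}\label{Fig}
\end{figure}

The theorems of $\mathsf{KM}$ in $\La(\leadsto)$ are therefore the Yalcin logic of \cite[Theorem 1.1]{HI}. The proof will also show that, without \textbf{Y}, the system is complete for $\La(\Rightarrow)$.\footnote{One could instead adopt as axioms all equivalences produced by the translation in \cite{HI}, but those are not instances of finitely many schemata like the ones here. Axioms \textbf{M1}, \textbf{M2}, \textbf{M4}, and \textbf{M5} adapt familiar principles of preferential conditional logic \cite{Burgess,KLM}. Proving completeness through formulas that describe a single state is a standard method in team semantics \cite{YV}.}

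\begin{example}
Axiom \textbf{M7} says that an antecedent can always be strengthened by a ``might'' claim. Thus (a) entails (b), although it does not entail (c):
\begin{itemize}
\item[(a)] If the parcel was sent, it might be in Lyon.
\item[(b)] If the parcel was sent and might be in Paris, it might be in Lyon.
\item[(c)] If the parcel was sent and is in Paris, it might be in Lyon.
\end{itemize}
Axiom \textbf{M5} moves a condition from antecedent to consequent, taking us from (d) to (e):
\begin{itemize}
\item[(d)] If the parcel was sent and insured, we will be refunded.
\item[(e)] If the parcel was sent, then either it might not have been insured or we will be refunded.
\end{itemize}
\end{example}

The proof of Theorem~\ref{Ax} begins with a reduction to finite models. Fix a finite nonempty set $P$ containing the variables under discussion. Let $\M_P$ be the model whose set $W_P$ of worlds consists of the truth assignments to $P$.

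\begin{lemma}\label{Finite}
Let $h$ send each world of $\M$ to its assignment in $W_P$. For every $\varphi$ over $P$, we have $\M,w,X\vDash\varphi$ iff $\M_P,h(w),h[X]\vDash\varphi$.
\end{lemma}
\begin{proof}
Use induction on $\varphi$. Only conditionals need comment. The inductive hypothesis shows that a state $Y$ accepts a proper subformula iff $h[Y]$ does. For $\chi\leadsto\alpha$, it also gives $h[\sem{\chi}^X]=\sem{\chi}^{h[X]}$, which suffices. For $\chi\Rightarrow\alpha$, put $Z^+=X\cap h^{-1}[Z]$ for $Z\subseteq h[X]$. This map preserves and reflects inclusion, $h[Z^+]=Z$, and $Y\subseteq h[Y]^+$ for all $Y\subseteq X$. So the maximal $\chi$-subsets of $X$ are exactly the sets $Z^+$ with $Z$ a maximal $\chi$-subset of $h[X]$. Such a $Z^+$ accepts $\alpha$ iff $Z$ does.
\end{proof}

From now on we work in $\M_P$, where every $\varphi$-subset of a state extends to a maximal one.

\begin{lemma}\label{Sound}
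Every theorem of $\mathsf{KM}$ is valid.
\end{lemma}
\begin{proof}
The rules preserve validity, and \textbf{K}, \textbf{4}, \textbf{5}, \textbf{M1}, \textbf{M2}, and \textbf{M6} are immediate. Axiom \textbf{M3} holds because a state accepts $\alpha$ iff it accepts $\Box\alpha$. Axioms \textbf{M8}, \textbf{M9}, and \textbf{Y} hold because the only maximal $\pi$-subset of $X$ is $X\cap\sem{\pi}$.

For \textbf{M4}, suppose every maximal $\varphi$-subset of $X$ accepts $\chi$ and $\alpha$. Extend a given maximal $(\varphi\wedge\chi)$-subset $Y$ to a maximal $\varphi$-subset $Z$. Then $Z$ accepts $\varphi\wedge\chi$, so $Y=Z$, and $Y$ accepts $\alpha$.

For \textbf{M5}, suppose $(\varphi\wedge\chi)\Rightarrow\alpha$ is true at $X$, and let $Y$ be a maximal $\varphi$-subset. If $Y$ accepts $\chi$, it is a maximal $(\varphi\wedge\chi)$-subset and so accepts $\alpha$. If not, $\Box\chi$ is false at $Y$. Either way $Y$ accepts $\Box\chi\to\alpha$.

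For \textbf{M7}, a nonempty maximal $(\varphi\wedge\Diamond\pi)$-subset contains a $\pi$-world, so all its supersets accept $\Diamond\pi$. It is therefore a maximal $\varphi$-subset.
\end{proof}

For completeness we use the fact that the valid formulas of $\La$ are the theorems of \textsf{K45} \cite[Lemma~1.3]{HI}. So all valid formulas of $\La$ are available in derivations. We also use the following derived rule without further mention:
\[\text{if }\vdash(\alpha_1\wedge\dots\wedge\alpha_k)\to\beta,\text{ then }\vdash((\varphi\Rightarrow\alpha_1)\wedge\dots\wedge(\varphi\Rightarrow\alpha_k))\to(\varphi\Rightarrow\beta).\]
It follows from \textbf{M2} and replacement, with \textbf{M1} covering $k=0$.

For $v\in W_P$, let $s_v$ be the conjunction of the literals true at $v$. For $X\subseteq W_P$, let
\[\pi_X:=\bigvee_{v\in X}s_v\qquad\text{and}\qquad\delta_X:=\Box\pi_X\wedge\bigwedge_{v\in X}\Diamond s_v.\]
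Then $\delta_X$ is true at $X$ and at no other state of $\M_P$, so $\vdash\bigvee_X\delta_X$. Write $X\vdash\alpha$ for $\vdash\delta_X\to\alpha$. The next two lemmas show that the axioms locate the maximal subsets of $X$.

\begin{lemma}\label{Restrict}
If $Z\subseteq X$, then $X\vdash\pi_Z\Rightarrow\delta_Z$.
\end{lemma}
\begin{proof}
Axioms \textbf{M1} and \textbf{M3} give $\pi_Z\Rightarrow\Box\pi_Z$. For $v\in Z$ we have $X\vdash\Diamond(\pi_Z\wedge s_v)$, so \textbf{M8} gives $X\vdash\pi_Z\Rightarrow\Diamond s_v$. Now conjoin the consequents.
\end{proof}

\begin{lemma}\label{Locate}
If $\varphi\in\La$, then $X\vdash\varphi\Rightarrow\bigvee\{\delta_Y\mid Y\text{ is a maximal $\varphi$-subset of }X\}$.
\end{lemma}
\begin{proof}
Since $\vdash\bigvee_Y\delta_Y$, it suffices to prove $X\vdash\varphi\Rightarrow\neg\delta_Y$ for each $Y\subseteq W_P$ that is not a maximal $\varphi$-subset of $X$.

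Case 1: $Y\not\subseteq X$. By \textbf{M6} and \textbf{M3}, $X\vdash\varphi\Rightarrow\Box\pi_X$, and $\Box\pi_X\to\neg\delta_Y$ is valid.

Case 2: $Y$ does not accept $\varphi$. By \textbf{M1} and \textbf{M3}, $\vdash\varphi\Rightarrow\Box\varphi$, and $\Box\varphi\to\neg\delta_Y$ is valid.

Case 3: $Y\subsetneq Z\subseteq X$ for some $Z$ accepting $\varphi$. Both $\delta_Z\to\Box\varphi$ and $\delta_Z\to\neg\delta_Y$ are valid. So Lemma~\ref{Restrict} and \textbf{M3} give
\[X\vdash\pi_Z\Rightarrow\varphi\qquad\text{and}\qquad X\vdash\pi_Z\Rightarrow\neg\delta_Y.\]
By \textbf{M4} and replacement, $X\vdash(\varphi\wedge\pi_Z)\Rightarrow\neg\delta_Y$. By \textbf{M5}, $X\vdash\varphi\Rightarrow(\Box\pi_Z\to\neg\delta_Y)$. Since $\delta_Y\to\Box\pi_Z$ is valid, $X\vdash\varphi\Rightarrow\neg\delta_Y$.
\end{proof}

\begin{lemma}\label{Decide}
Let $\varphi,\psi\in\La$. If $\varphi\Rightarrow\psi$ is true at $X$, then $X\vdash\varphi\Rightarrow\psi$. Otherwise $X\vdash\neg(\varphi\Rightarrow\psi)$.
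\end{lemma}
\begin{proof}
If the conditional is true, then $\delta_Y\to\Box\psi$ is valid for every maximal $\varphi$-subset $Y$ of $X$. Apply Lemma~\ref{Locate} and \textbf{M3}.

If it is false, choose a maximal $\varphi$-subset $Y$ of $X$ that does not accept $\psi$. Then $Y\neq\varnothing$. Let $\varphi'$ result from conjoining to $\varphi$, one at a time, the formulas $\Diamond s_v$ for $v\in Y$. The nonempty $\varphi'$-subsets of $X$ are the $\varphi$-subsets that include $Y$, so $Y$ is the only one. By Lemma~\ref{Locate}, $X\vdash\varphi'\Rightarrow\delta_Y$. Under the assumptions $\delta_X$ and $\varphi\Rightarrow\psi$, we now derive in turn:
\[
\begin{array}{ll}
\varphi'\Rightarrow\Box\psi & \text{by repeated use of \textbf{M7}, then \textbf{M3};}\\
\varphi'\Rightarrow\bot\ \text{ and }\ \varphi'\Rightarrow\pi_Y & \text{since $\varphi'\Rightarrow\delta_Y$, and $\delta_Y\to\neg\Box\psi$ is valid;}\\
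(\pi_Y\wedge\varphi')\Rightarrow\bot & \text{by \textbf{M4} and replacement;}\\
\pi_Y\Rightarrow(\Box\varphi'\to\bot) & \text{by \textbf{M5};}\\
\pi_Y\Rightarrow\bot & \text{by Lemma~\ref{Restrict}, since $\delta_Y\to\Box\varphi'$ is valid.}
\end{array}
\]
But $X\vdash\Diamond\pi_Y$, so the last line contradicts \textbf{M9}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Ax}]
Soundness is Lemma~\ref{Sound}. For $\varphi,\psi\in\La$, Lemma~\ref{Decide} and $\vdash\bigvee_X\delta_X$ give
\[\vdash(\varphi\Rightarrow\psi)\leftrightarrow\bigvee\{\delta_X\mid\varphi\Rightarrow\psi\text{ is true at }X\}.\]
Writing $X'=\sem{\varphi}^X$, the formula $\delta_X\to\Box(\varphi\leftrightarrow\pi_{X'})$ is valid. So \textbf{Y} gives
\[\vdash(\varphi\leadsto\psi)\leftrightarrow\bigvee_X(\delta_X\wedge(\pi_{X'}\Rightarrow\psi)).\]
Replacing innermost conditionals repeatedly, we find that every formula is provably equivalent to one in $\La$. If the former is valid, so is the latter, by soundness. Both are then provable.

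A formula $\varphi$ is an informational consequence of $\{\gamma_1,\dots,\gamma_k\}$ iff $(\Box\gamma_1\wedge\dots\wedge\Box\gamma_k)\to\Box\varphi$ is valid. For infinite $\Gamma$, replace all formulas by equivalents in $\La$. Acceptance of such a formula is expressed by a first-order sentence, with unary predicates for the state and the variables. Compactness therefore reduces $\Gamma$ to a finite subset.
\end{proof}

\section{From Decidability to Complexity}\label{Complexity}

We now turn to $\La(\Rightarrow)$, which is decidable by \cite[Theorem 2.5]{HI}. The \textit{length} $|\varphi|$ of a formula is the number of nodes in its syntax tree, and its \textit{depth} is the maximum nesting of $\Rightarrow$ in it. A formula has \textit{simple antecedents} if the antecedent of each conditional in it belongs to $\La$. All formulas of depth at most $1$ have simple antecedents.

The class $\Sigma_k^{\EXP}$ consists of the problems decided in time $2^{n^{O(1)}}$ by alternating machines that start existentially and alternate at most $k-1$ times. Thus $\Sigma_1^{\EXP}=\mathrm{NEXP}$. Allowing polynomially many alternations gives $\mathrm{AEXP}(\mathrm{poly})$. Completeness is with respect to polynomial-time many-one reductions.

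\begin{theorem}\label{Comp}
The satisfiability problem for $\La(\Rightarrow)$ is:
\begin{enumerate}
\item $\Sigma^{\EXP}_{2d-1}$-complete for formulas of depth at most $d$, for each fixed $d\geq1$;
\item $\mathrm{AEXP}(\mathrm{poly})$-complete for arbitrary formulas, and already for those whose antecedents all have depth at most $1$;
\item $\mathrm{NEXP}$-complete for formulas of arbitrary depth with simple antecedents.
\end{enumerate}
In each case, validity and informational consequence from finitely many premises are complete for the complementary class.
\end{theorem}

The first level of nesting is cheaper than the later ones because an antecedent in $\La$ has few maximal subsets. Given $\chi\in\La$, let $B$ be the set of subformulas of $\Box\chi$ that begin with $\Box$. The \textit{profile} of a state is the function $t\colon B\to\{0,1\}$ recording which members of $B$ are true at it. For any $t\colon B\to\{0,1\}$ and $\Box\alpha\in B$, let $\alpha[t]$ result from $\alpha$ by replacing its outermost boxed subformulas by $\top$ or $\bot$ according to $t$. Define the nonmodal formula
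\[\kappa_t:=\bigwedge\{\alpha[t]\mid\Box\alpha\in B\text{ and }t(\Box\alpha)=1\}.\]

\begin{lemma}\label{Profile}
Let $\chi\in\La$. If $Y$ is a maximal $\chi$-subset of $X$ and has profile $t$, then $Y=X\cap\sem{\kappa_t}$. Hence, if $\chi$ has $k$ distinct boxed subformulas, $X$ has at most $2^k$ maximal $\chi$-subsets.
\end{lemma}
\begin{proof}
Let $Z=X\cap\sem{\kappa_t}$. Relative to $Y$, each $\alpha$ with $\Box\alpha\in B$ agrees with $\alpha[t]$ at every world. So $Y\subseteq Z$.

We show by induction on $\Box\alpha\in B$ that $\Box\alpha$ has the value $t(\Box\alpha)$ at $Z$. By the inductive hypothesis, $\alpha$ agrees with $\alpha[t]$ relative to $Z$ as well. If $t(\Box\alpha)=1$, then $Z\subseteq\sem{\alpha[t]}$ by definition. If $t(\Box\alpha)=0$, some world of $Y$ falsifies $\alpha[t]$, and it belongs to $Z$. This completes the induction.

Since $t(\Box\chi)=1$, the state $Z$ accepts $\chi$, so $Y=Z$ by maximality. There are only $2^k$ functions $t$ with $t(\Box\chi)=1$.
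\end{proof}

The following translation keeps the outline of Holliday and Icard's, but uses profiles in place of their normal forms.

\begin{lemma}\label{Translate}
Given a formula $\varphi\in\La(\Rightarrow)$ of length $n$ with simple antecedents, an equivalent formula of $\La$ can be computed in time $2^{O(n)}$.
\end{lemma}
\begin{proof}
For nonmodal $c$, we define $\alpha^c\in\La$ so that
\begin{equation}\label{Rel}
\M,w,X\vDash\alpha^c\quad\text{iff}\quad\M,w,\sem{c}^X\vDash\alpha.
\end{equation}
The map fixes variables and commutes with $\neg$ and $\wedge$, and $(\Box\alpha)^c:=\Box(c\to\alpha^c)$. For $\chi\Rightarrow\alpha$, let $t$ and $u$ range over the functions $B\to\{0,1\}$ associated with $\chi$. Put $c_t:=c\wedge\kappa_t$ and
\begin{align*}
\f{good}_t&:=\Box(c_t\to\chi^{c_t}),\\
\f{max}_t&:=\f{good}_t\wedge\bigwedge_u\big((\f{good}_u\wedge\Box(c_t\to c_u))\to\Box(c_u\to c_t)\big),\\
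(\chi\Rightarrow\alpha)^c&:=\bigwedge_t\big(\f{max}_t\to\Box(c_t\to\alpha^{c_t})\big).
\end{align*}
By induction, $\f{max}_t$ says that $\sem{c_t}^X$ is maximal among those sets $\sem{c_u}^X$ that accept $\chi$. Every $\chi$-subset of $\sem{c}^X$ extends to a maximal one, and by Lemma~\ref{Profile} every maximal one has the form $\sem{c_u}^X$. So the formulas $\f{max}_t$ select exactly the maximal $\chi$-subsets of $\sem{c}^X$. This proves (\ref{Rel}), and $\varphi^\top$ is the required formula.

Each $c$ arising in the computation of $\varphi^\top$ conjoins at most $n$ formulas $\kappa_t$, so every $c$ and every $\f{good}_t$ has length polynomial in $n$. There are at most $2^{|\chi|}$ functions $t$ for an antecedent $\chi$. Let $\ell(\alpha)$ be the greatest length of a formula $\alpha^c$ that arises. For a suitable polynomial $r$,
\[\ell(\chi\Rightarrow\alpha)\leq 2^{|\chi|}\ell(\alpha)+4^{|\chi|}r(n),\]
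while each other clause adds at most $r(n)$ to the lengths of its parts. By induction, $\ell(\alpha)\leq4^{|\alpha|}r(n)$. The running time is polynomial in the output length.
\end{proof}

Let $\mathrm{MC}_d$ be the following problem: given $\varphi$ of depth at most $d$, a world $v$, and a state $X$ of $\M_P$, where $P$ is the set of variables of $\varphi$, decide whether $\M_P,v,X\vDash\varphi$. The state is given as a bit vector, and the input is padded to length at least $2^{|\varphi|}$. We use the usual notation $\Sigma^p_k$, $\Pi^p_k$, $\Delta^p_k$ for the polynomial hierarchy.

\begin{lemma}\label{MC}
For each $d\geq1$, $\mathrm{MC}_d\in\Delta^p_{2d-1}$.
\end{lemma}
\begin{proof}
For $d=1$, Lemma~\ref{Translate} gives a polynomial-time algorithm. For the inductive step, observe that $\chi\Rightarrow\alpha$ is true at $X$ iff
\begin{equation}\label{TwoQ}
\forall Y\subseteq X\ \exists Z\subseteq X\colon\ \Box\chi\text{ is false at }Y,\ \text{or }\Box\alpha\text{ is true at }Y,\ \text{or }(Y\subsetneq Z\text{ and }\Box\chi\text{ is true at }Z).
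\end{equation}
If the conditional has depth at most $d+1$, the condition after the quantifiers is in $\Delta^p_{2d-1}\subseteq\Sigma^p_{2d-1}$. So (\ref{TwoQ}) is in $\Pi^p_{2d}$. Any formula can be evaluated in polynomial time from the truth values at $X$ of its outermost conditionals. Hence $\mathrm{MC}_{d+1}\in\Delta^p_{2d+1}$.
\end{proof}

For the lower bounds we use \textit{alternating dependency quantified Boolean formulas}. An instance consists of a partition of $\{1,\dots,m\}$ into blocks $I_1,\dots,I_k$, sets $C_1,\dots,C_m\subseteq\{1,\dots,n\}$, and a propositional formula $\theta(p_1,\dots,p_n,y_1,\dots,y_m)$. A function $\{0,1\}^n\to\{0,1\}$ is \textit{admissible for $i$} if it depends only on the coordinates in $C_i$. The instance is true if
\begin{equation}\label{ADQBF}
\exists(f_i)_{i\in I_1}\,\forall(f_i)_{i\in I_2}\,\exists(f_i)_{i\in I_3}\cdots\ \forall a\in\{0,1\}^n\colon\ \theta(a,f_1(a),\dots,f_m(a)),
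\end{equation}
where each $f_i$ ranges over the functions admissible for $i$.

\begin{proposition}[Hannula, Kontinen, L\"uck, and Virtema {\cite[Theorem 3.11]{HKLV}}]\label{Hard}
Deciding (\ref{ADQBF}) is $\Sigma_k^{\EXP}$-complete for each fixed odd $k$, and $\mathrm{AEXP}(\mathrm{poly})$-complete when $k$ is unbounded.
\end{proposition}

Fix an instance. After adding unused functions and coordinates, we may assume that $k=2d-1$, that all blocks are nonempty, that $1,2\in I_1$, and that $n\geq1$. Let $P=\{p_1,\dots,p_n,q,r_1,\dots,r_m\}$. Write $(i,a,b)$ for the world where $r_i$ is the only true $r$-variable, $(p_1,\dots,p_n)$ has value $a$, and $q$ has value $b$. Call $i$ its \textit{sort} and $a$ its \textit{address}. We read addresses as numbers modulo $2^n$, with $p_1$ the least significant bit.

Let $\wh\sigma:=\Box\sigma\vee\Box\neg\sigma$. Agreement on $\sigma_1,\dots,\sigma_j$ divides $X\cap\sem{\pi}$ into classes, and a nonempty subset of $X$ accepts $\pi\wedge\wh\sigma_1\wedge\dots\wedge\wh\sigma_j$ iff it lies within one class. So, as in \cite[Proposition 2.4]{HI},
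\begin{equation}\label{Classes}
(\pi\wedge\wh\sigma_1\wedge\dots\wedge\wh\sigma_j)\Rightarrow\alpha\ \text{ is true at $X$ iff every class accepts $\alpha$.}
\end{equation}
Let $e_j:=p_j\oplus(r_1\wedge p_1\wedge\dots\wedge p_{j-1})$, where $\oplus$ is exclusive disjunction. At $(i,a,b)$, the values of $e_1,\dots,e_n$ spell $a+1$ if $i=1$, and $a$ otherwise. Writing $I_{\leq l}=I_1\cup\dots\cup I_l$, define
\begin{align*}
\f{all}(\alpha)&:=(\wh p_1\wedge\dots\wedge\wh p_n)\Rightarrow\alpha,\\
\f{base}&:=\Diamond\top\wedge\Box(\text{exactly one of }r_1,\dots,r_m)\wedge\big((\wh e_1\wedge\dots\wedge\wh e_n)\Rightarrow(\Diamond r_1\to\Diamond\neg r_1)\big),\\
\f{fun}_i&:=\f{all}(\Diamond r_i)\wedge\Big(\big(r_i\wedge\bigwedge_{j\in C_i}\wh p_j\big)\Rightarrow\wh q\Big),\\
\f{open}_l&:=\f{base}\wedge\bigwedge_{i\in I_{\leq l}}\f{fun}_i\wedge\bigwedge_{i\notin I_{\leq l}}\f{all}\big(\Diamond(r_i\wedge q)\wedge\Diamond(r_i\wedge\neg q)\big),\\
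\f{closed}_l&:=\f{base}\wedge\bigwedge_{i\in I_{\leq l}}\f{fun}_i\wedge\bigwedge_{i\notin I_{\leq l}}\Box\neg r_i.
\end{align*}
The formulas $\f{open}_l$ and $\f{closed}_l$ are global and have depth $1$.

For $1\leq l\leq k$, an \textit{$l$-position} is a family $g=(g_i)_{i\in I_{\leq l}}$ with each $g_i$ admissible for $i$. It determines two states:
\begin{align*}
\Cl(g)&=\{(i,a,g_i(a))\mid i\in I_{\leq l},\ a\in\{0,1\}^n\},\\
\Op(g)&=\Cl(g)\cup\{(i,a,b)\mid i\notin I_{\leq l},\ a\in\{0,1\}^n,\ b\in\{0,1\}\}.
\end{align*}
In $\Op(g)$ all choices for the later functions remain available, while in $\Cl(g)$ they have been discarded.

\begin{lemma}\label{States}
The formula $\f{open}_l$ is true at $X$ iff $X=\Op(g)$ for some $l$-position $g$. Likewise, $\f{closed}_l$ is true at $X$ iff $X=\Cl(g)$ for some $l$-position $g$.
\end{lemma}
\begin{proof}
In $\Op(g)$ and $\Cl(g)$, each world $(1,a,b)$ agrees on $e_1,\dots,e_n$ with some world $(2,a+1,b')$ of the state. So $\f{base}$ is true by (\ref{Classes}). The remaining conjuncts also follow from (\ref{Classes}).

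Conversely, suppose one of the two formulas is true at $X$. Then $X$ is a nonempty set of triples. If the address $a$ occurs in $X$, then by $\f{fun}_1$ it occurs with sort $1$. By $\f{base}$, the address $a+1$ then occurs with some other sort. Hence every address occurs. Given this, (\ref{Classes}) shows that $\f{fun}_i$ makes the worlds of sort $i$ the graph of a total function admissible for $i$. For $i\notin I_{\leq l}$, the last conjuncts say that all triples of sort $i$ are present, or that none is, respectively.
\end{proof}

Call an $l$-position $g$ \textit{winning} if the part of (\ref{ADQBF}) after the first $l$ blocks is true when $f_i=g_i$ for $i\in I_{\leq l}$. For odd $l$, define by downward recursion
\begin{align*}
\f{win}_k:=\f{win}'_k&:=\f{all}\big(\theta(p_1,\dots,p_n,\Diamond(r_1\wedge q),\dots,\Diamond(r_m\wedge q))\big),\\
\f{win}_l&:=\big(\f{closed}_{l+1}\vee(\f{open}_{l+2}\wedge\f{win}_{l+2})\big)\Rightarrow\neg\f{closed}_{l+1},\\
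\f{win}'_l&:=\f{open}_{l+1}\Rightarrow\neg(\f{open}_{l+2}\Rightarrow\neg\f{win}'_{l+2}).
\end{align*}
The formula $\f{win}'_l$ spends one conditional on each block of quantifiers. The formula $\f{win}_l$ handles two blocks with one conditional: a choice for the universal block gives a maximal subset exactly when it has no winning reply.

\begin{lemma}\label{Win}
Let $l$ be odd and $g$ an $l$-position. Then $\f{win}_l$ is true at $\Op(g)$ iff $g$ is winning. The same holds for $\f{win}'_l$.
\end{lemma}
\begin{proof}
For $l=k$, the formula $\Diamond(r_i\wedge q)$ has the value $g_i(a)$ at the class of worlds with address $a$. So the claim follows from (\ref{Classes}).

Let $l<k$. Let $h$ range over the $(l+1)$-positions extending $g$, and $h'$ over the $(l+2)$-positions extending $g$. Note that for a position $g'$ at least as long as $g$, each of $\Cl(g')$ and $\Op(g')$ is included in $\Op(g)$ iff $g'$ extends $g$. By Lemma~\ref{States} and the inductive hypothesis, the nonempty subsets of $\Op(g)$ that accept the antecedent of $\f{win}_l$ are therefore:
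\begin{itemize}
\item the states $\Cl(h)$, none of which accepts $\neg\f{closed}_{l+1}$;
\item the states $\Op(h')$ with $h'$ winning, all of which accept $\neg\f{closed}_{l+1}$, since $I_{l+2}\neq\varnothing$.
\end{itemize}
So $\f{win}_l$ is true at $\Op(g)$ iff no $\Cl(h)$ is maximal among these states. The states $\Cl(h)$ are pairwise incomparable, and $\Cl(h)\subsetneq\Op(h')$ iff $h'$ extends $h$. Thus $\f{win}_l$ is true iff every $h$ has a winning extension $h'$, that is, iff $g$ is winning.

For $\f{win}'_l$, the states $\Op(h)$ are pairwise incomparable, so they are exactly the maximal $\f{open}_{l+1}$-subsets of $\Op(g)$. Similarly, the maximal $\f{open}_{l+2}$-subsets of $\Op(h)$ are the states $\Op(h')$ with $h'$ extending $h$. By the inductive hypothesis, $\f{win}'_l$ also says that every $h$ has a winning extension.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Comp}]
For the upper bounds, guess a world and a state of $\M_P$, as Lemma~\ref{Finite} permits. In part~1, finish with Lemma~\ref{MC}, using $\Delta^p_{2d-1}\subseteq\Sigma^p_{2d-1}$. In part~3, finish by evaluating the translation from Lemma~\ref{Translate}. In part~2, evaluate $\varphi$ recursively on an alternating machine, using (\ref{TwoQ}) for conditionals. A branch makes at most $|\varphi|$ recursive calls, each taking time $2^{O(|\varphi|)}$ and boundedly many alternations.

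For the lower bounds, Lemmas~\ref{States} and~\ref{Win} show that each of
\[\f{open}_1\wedge\f{win}_1\qquad\text{and}\qquad\f{open}_1\wedge\f{win}'_1\]
is satisfiable iff (\ref{ADQBF}) is true. Both formulas are computable in polynomial time, since each recursive clause uses the preceding formula only once. The first has depth $d$, where $k=2d-1$. In the second, all antecedents have depth at most $1$. Proposition~\ref{Hard} now gives parts~1 and~2, and the case $d=1$ gives part~3.

Validity is dual to satisfiability. Failure of informational consequence is satisfiability of $\Box\gamma_1\wedge\dots\wedge\Box\gamma_j\wedge\neg\Box\varphi$, which has no new conditionals. Finally, the two formulas just displayed are global and false at the empty state. So each is unsatisfiable iff its negation is an informational consequence of $\varnothing$.
\end{proof}

\section{From Complexity to Succinctness}\label{Succinctness}

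Holliday and Icard conjectured that $\La(\Rightarrow)$ is exponentially more succinct than $\La$, in Lutz's \cite{Lutz} sense. We prove this with their formula for dependence, which has length $O(n)$:
\[\f{dep}_n:=(\wh p_1\wedge\dots\wedge\wh p_n)\Rightarrow\wh q.\]
The lower bound holds even if repeated subformulas are counted only once. Accordingly, let the \textit{size} of a formula be its number of distinct subformulas, which is at most its length.

\begin{theorem}\label{Succ}\leavevmode
\begin{enumerate}
\item A formula of $\La$ accepted by the same states as $\f{dep}_n$ has at least $2^n$ distinct boxed subformulas, and this bound is attained. Such a formula of $\La(\leadsto)$ has at least $2^n$ occurrences of $\Box$ and $\leadsto$ in total.
\item Every formula of $\La(\Rightarrow)$ of length $n$ has an equivalent in $\La$ of length $2^{2^{O(n)}}$, and of length $2^{O(n)}$ if it has simple antecedents.
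\item Fix $d\geq2$. The formulas of $\La(\Rightarrow)$ of length $n$ and depth at most $d$ all have equivalents in $\La$ of size $2^{O(n)}$ iff $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\item Suppose that, for some $\varepsilon>0$ and all large $N$, deciding satisfiability of $N$ clauses in $N$ variables requires Boolean circuits of size at least $2^{N^\varepsilon}$. Then there are formulas of depth $2$ and length $O(n)$ all of whose equivalents in $\La$ have size $2^{2^{\Omega(n)}}$.
\end{enumerate}
\end{theorem}

Parts 1 and 2 determine the gap for simple antecedents, unconditionally, as $2^{\Theta(n)}$.\footnote{The idea of counting maximal subsets in part~1 is the upper dimension method of Hella, Luosto, Sano, and Virtema \cite{HLSV}. Their target language lacks Boolean negation, and adding negation to a team logic can make dependence atoms polynomially definable \cite{LV}. Lemma~\ref{Profile} shows that this does not happen in $\La$.} For parts 3 and 4, we express propositional unsatisfiability with three conditionals:
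\[\f{unsat}_n:=\big((\neg r\wedge\wh p'_1\wedge\dots\wedge\wh p'_n)\Rightarrow\wh q\big)\Rightarrow\neg\big((\wh p_1\wedge\dots\wedge\wh p_n)\Rightarrow\Diamond\neg r\big).\]
This formula has depth $2$ and length $O(n)$.

\begin{lemma}\label{Circuit}
Let $N=2^n$. If $\f{unsat}_n$ has an equivalent in $\La$ of size $s$, then satisfiability of $N$ clauses in $N$ variables is decided by a circuit of size $O(sN^2)$.
\end{lemma}
\begin{proof}
Index the clauses and the variables by $\{0,1\}^n$. For each clause index $a$, take a \textit{marker} world where $r$ is true and $(p_1,\dots,p_n)$ has value $a$. For each $a,b\in\{0,1\}^n$ and $e\in\{0,1\}$, take a \textit{literal} world where $r$ is false, $(p_1,\dots,p_n)$ has value $a$, $(p'_1,\dots,p'_n)$ has value $b$, and $q$ has value $e$. All unspecified variables are false. Given a list $F$ of $N$ clauses, let $X_F$ contain all markers, and the literal world for $a,b,e$ iff clause $a$ contains the literal saying that variable $b$ has value $e$. We regard these $2N^2$ membership bits as the input.

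By (\ref{Classes}), a subset of $X_F$ accepts the antecedent of $\f{unsat}_n$ iff it is \textit{consistent}, meaning that its literal worlds never give one variable two values. A maximal consistent subset contains all markers. By (\ref{Classes}) again, it fails to accept the consequent iff it contains a literal world for every clause. Such a subset yields an assignment satisfying $F$. Conversely, the literal worlds of $X_F$ made true by a satisfying assignment form a consistent set that meets every clause, and this extends to a maximal one. So $\f{unsat}_n$ is false at $X_F$ iff $F$ is satisfiable.

Now let $\chi\in\La$ be equivalent to $\f{unsat}_n$ and have size $s$. For each subformula $\alpha$ and each of the $O(N^2)$ worlds $u$ above, we compute the truth value of $\alpha$ at $u$ relative to $X_F$. Variables give constants, and a Boolean connective needs one gate per world. A subformula $\Box\alpha$ needs a single subcircuit of size $O(N^2)$, which checks for each $u$ that $u\notin X_F$ or $\alpha$ holds at $u$. Output the negation of the value of $\chi$ at any fixed world.
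\end{proof}

\begin{proof}[Proof of Theorem~\ref{Succ}]
For part~1, let $X$ contain exactly one world for each assignment to $p_1,\dots,p_n,q$. By (\ref{Classes}), the maximal $\f{dep}_n$-subsets of $X$ are the graphs of the $2^{2^n}$ Boolean functions of $n$ arguments. If $\chi\in\La$ is accepted by the same states and has $k$ boxed subformulas, Lemma~\ref{Profile} gives $2^k\geq2^{2^n}$. The bound $k=2^n$ is attained by $q\leftrightarrow\bigvee_a(s_a\wedge\Diamond(s_a\wedge q))$, where $s_a$ ranges over the conjunctions describing assignments to $p_1,\dots,p_n$.

For $\La(\leadsto)$, use the usual relativization of updates (cf.\ \cite{Lutz}). In the proof of Lemma~\ref{Translate}, allow any $c\in\La$, and replace the clause for $\Rightarrow$ by
\[(\chi\leadsto\alpha)^c:=\Box(c'\to\alpha^{c'}),\qquad\text{where }c':=c\wedge\chi^c.\]
Then (\ref{Rel}) still holds by induction, since $\sem{c'}^X=\sem{\chi}^{Y}$ for $Y=\sem{c}^X$. In forming $\varphi^\top$, each subformula occurrence of $\varphi$ is translated with just one $c$. So each occurrence of $\Box$ or $\leadsto$ contributes at most one distinct boxed subformula, and the bound for $\La$ applies.

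For part~2, Lemma~\ref{Finite} shows that $\varphi$ is equivalent to $\bigvee\{s_v\wedge\delta_X\mid\M_P,v,X\vDash\varphi\}$, where $P$ is the set of its variables. This formula has length $2^{2^{O(n)}}$. The bound for simple antecedents is Lemma~\ref{Translate}.

For part~3, suppose first that equivalents of size $2^{O(n)}$ exist. Lemma~\ref{Circuit} then gives circuits of size $N^{O(1)}$. Any list of clauses can be padded to the required form by repeating clauses and adding unused variables, so $\mathrm{NP}\subseteq\mathrm{P/poly}$.

Conversely, if $\mathrm{NP}\subseteq\mathrm{P/poly}$, then the whole polynomial hierarchy is contained in $\mathrm{P/poly}$. So by Lemma~\ref{MC}, for each $\varphi$ of length $n$ and depth at most $d$, a circuit of size $2^{O(n)}$ over $\neg$ and $\wedge$ decides whether $\M_P,v,X\vDash\varphi$ from the bits of $v$ and $X$. Substitute $p$ for the input bit $v(p)$, and $\Diamond s_u$ for the input bit recording whether $u\in X$. The result is a formula of $\La$ of size $2^{O(n)}$, and it is equivalent to $\varphi$ by Lemma~\ref{Finite}.

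For part~4, Lemma~\ref{Circuit} shows that every equivalent of $\f{unsat}_n$ in $\La$ has size $\Omega(2^{2^{\varepsilon n}}/4^n)$.
\end{proof}

\section{Conclusion}

In \S\ref{Axioms}, we saw that Kolodny and MacFarlane's conditional is governed by the principles of preferential reasoning together with a few axioms about ``might'' and ``must'', and that one further axiom accounts for Yalcin's conditional. In \S\ref{Complexity} and \S\ref{Succinctness}, we saw that its cost depends on what may appear in antecedents. With conditional-free antecedents, satisfiability is $\mathrm{NEXP}$-complete and elimination of conditionals is singly exponential. One layer of conditionals inside antecedents already gives the complexity of the full logic. The doubly exponential lower bound rests on an assumption about circuits, and Theorem~\ref{Succ}.3 shows why: any superexponential lower bound on size at a fixed depth would prove $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. All of these results concern a single information state. We have not treated the multi-agent versions of the conditional suggested in \cite{HI}.

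\begin{thebibliography}{99}
\bibitem{BY} F. Barbero and F. Yang (2026): \emph{Possible and impossible conditionals for team logics}. arXiv:2603.02136.
\bibitem{Burgess} J. P. Burgess (1981): \emph{Quick completeness proofs for some logics of conditionals}. Notre Dame Journal of Formal Logic 22(1), pp.~76--84.
\bibitem{EG} T. Eiter and G. Gottlob (1996): \emph{The complexity of nested counterfactuals and iterated knowledge base revisions}. Journal of Computer and System Sciences 53(3), pp.~497--512.
\bibitem{Hannula} M. Hannula (2019): \emph{Validity and entailment in modal and propositional dependence logics}. Logical Methods in Computer Science 15(2). arXiv:1608.04301.
\bibitem{HKLV} M. Hannula, J. Kontinen, M. L\"uck, and J. Virtema (2016): \emph{On quantified propositional logics and the exponential time hierarchy}. GandALF 2016, EPTCS 226, pp.~198--212.
\bibitem{HKVV} M. Hannula, J. Kontinen, J. Virtema, and H. Vollmer (2018): \emph{Complexity of propositional logics in team semantics}. ACM Transactions on Computational Logic 19(1). arXiv:1504.06135.
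\bibitem{HLSV} L. Hella, K. Luosto, K. Sano, and J. Virtema (2014): \emph{The expressive power of modal dependence logic}. Advances in Modal Logic 10. arXiv:1406.6266.
\bibitem{HI} W. H. Holliday and T. F. Icard, III (2017): \emph{Indicative conditionals and dynamic epistemic logic}. TARK 2017, EPTCS 251. arXiv:1707.08752.
\bibitem{KM} N. Kolodny and J. MacFarlane (2010): \emph{Ifs and oughts}. Journal of Philosophy 107, pp.~115--143.
\bibitem{KN} J. Kontinen and V. Nurmi (2011): \emph{Team logic and second-order logic}. Fundamenta Informaticae 106, pp.~259--272.
\bibitem{KLM} S. Kraus, D. Lehmann, and M. Magidor (1990): \emph{Nonmonotonic reasoning, preferential models and cumulative logics}. Artificial Intelligence 44, pp.~167--207.
\bibitem{LV} M. L\"uck and M. Vilander (2019): \emph{On the succinctness of atoms of dependency}. Logical Methods in Computer Science 15(3). arXiv:1903.02344.
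\bibitem{Lutz} C. Lutz (2006): \emph{Complexity and succinctness of public announcement logic}. AAMAS 2006, pp.~137--143.
\bibitem{Yalcin} S. Yalcin (2012): \emph{A counterexample to modus tollens}. Journal of Philosophical Logic 41(6), pp.~1001--1024.
\bibitem{YV} F. Yang and J. V\"a\"an\"anen (2017): \emph{Propositional team logics}. Annals of Pure and Applied Logic 168(7), pp.~1406--1441.
\end{thebibliography}
\end{document}
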